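# From almost everywhere to outer almost sure weak convergence: an Egorov theorem for forgetful statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egorov's theorem fails for nonmeasurable maps. We show that it holds again for statistics that asymptotically forget any fixed number of initial observations, provided that a singularity coefficient $\kappa$ of the data vanishes. This covers independent data and, on standard Borel spaces, $\beta$-mixing or dominated data. Under the continuum hypothesis, $\kappa=0$ is also necessary. Without any extra axiom, no rate of $\rho$-mixing can replace it. When $\kappa=0$ we deduce an extended continuous mapping theorem for forgetful maps, with no measurability assumption. If the data are also identically distributed, almost everywhere weak convergence of Efron's bootstrap process to a fixed separable limit is automatically outer almost sure, for every pointwise bounded class of functions.

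## 1 Introduction and main results

### 1.1 Introduction

Since Giné and Zinn [6], limit theorems for the bootstrap empirical process have been expressed through the bounded Lipschitz distance $\Delta_n$ between its conditional law and its limit. This distance need not be a measurable function of the sample. One therefore asks that its measurable cover $\Delta_n^*$ tend to zero almost surely, and not merely that $\Delta_n\to0$ for almost every sample.

For general maps the two requirements are far apart. Split $[0,1]$ into sets $\Lambda_1,\Lambda_2,\dots$ of outer measure one. Their indicators tend to zero everywhere, and all their covers equal one. This is the obstacle met by Varron [13]: a continuous mapping theorem for outer almost sure weak convergence cannot be proved by fixing the sample and quoting the usual theorem. He obtains one by assuming that the local oscillations of the random maps are measurable.

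The example above, however, never forgets its first observation, whereas a normalized sum does. We therefore ask: *for which laws of the data can such a forgetful statistic converge almost everywhere without converging outer almost surely?*

We attach to the data a tail event $\Sigma$, on which some finite blocks of observations remain singular with respect to arbitrarily remote blocks. Outside $\Sigma$, upper limits of forgetful statistics commute with measurable covers (Theorem 1). Under the continuum hypothesis they can fail to commute on all of $\Sigma$ (Theorem 2). We then apply this to the continuous mapping theorem and to the bootstrap.

The closest earlier results that we know concern averages of independent observations. Hoffmann-Jørgensen [7] studied the law of large numbers for nonmeasurable elements. For the Glivenko–Cantelli supremum, the equivalence of the two modes of convergence is contained in Talagrand's work [11]. Pruss [9] described the limit points of averages of nonmeasurable variables by multiplying extensions of the marginal law. Theorem 1 needs neither an additive structure nor independence. For the bootstrap, the known equivalences assume measurability of the class [6, 8] or asymptotic measurability of the process ([12, Theorems 3.6.1 and 3.6.2], [4]).

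### 1.2 The framework

The data are the coordinates $X_1,X_2,\dots$ of $\Omega_1=\prod_{i\ge1}S_i$, with its product $\sigma$-field and a probability $\mathbb P_1$. Throughout the paper we assume:

**(HP)** Either all the $S_i$ are standard Borel spaces, or $\mathbb P_1$ is a product measure.

Resampling takes place on an arbitrary probability space $(\Omega_2,\mathcal A_2,\mathbb P_2)$. We write $H^*$ for the measurable cover of $H$, with infinite values allowed [12, §1.2]. For maps $U,V$ from probability spaces to a metric space, put
$$d_{BL}(U,V)=\sup_L|\mathbb E^*L(U)-\mathbb E^*L(V)|,$$
where $L$ ranges over the functions whose sup norm and Lipschitz constant add up to at most one.

Let $\mathcal Z_n$ be maps on $\Omega_1\times\Omega_2$, let $\mathcal Z$ be a separable Borel random element, and put
$$\Delta_n(\omega_1)=d_{BL}\big(\mathcal Z_n(\omega_1,\cdot),\mathcal Z\big).$$
We say that $\mathcal Z_n$ converges weakly to $\mathcal Z$ *almost everywhere* if $\Delta_n\to0$ outside a null set, and *outer almost surely* if $\Delta_n^*\to0$ a.s. We also allow indices $\mathbf n\in\mathbb N^k$, for which $\mathbf n\to\infty$ means $\min_jn_j\to\infty$.

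**Definition 1.** Maps $Y_{\mathbf n}$ from $\Omega_1$ to pseudometric spaces $(M_{\mathbf n},d_{\mathbf n})$ are *forgetful* if the following holds for every $m$. There are maps $Y_{\mathbf n,m}$, each a function of finitely many $X_i$ with $i>m$, such that
$$d_{\mathbf n}(Y_{\mathbf n},Y_{\mathbf n,m})^*\to0\quad\text{a.s. as }\mathbf n\to\infty .$$

No measurability is required of $Y_{\mathbf n}$ or $Y_{\mathbf n,m}$, and the property is preserved by $1$-Lipschitz maps. For example, let $\mathcal F$ be a class with a finite envelope $F$ such that each $F(X_i)^*$ is a.s. finite. Consider
$$\mathcal Z_n=\sum_{i\le n}\xi_{n,i}\,\delta_{X_i}\in\ell^\infty(\mathcal F),\tag{1}$$
where the $\xi_{n,i}$ are random variables on $\Omega_2$ that tend to zero in probability for each $i$. Deleting the first $m$ terms costs at most $\mathbb E_{\Omega_2}\big(2\wedge\sum_{i\le m}|\xi_{n,i}|F(X_i)^*\big)$ in the distance $d_{BL}$. Hence $\omega_1\mapsto\mathcal Z_n(\omega_1,\cdot)$ is forgetful. The usual multiplier, exchangeable and block bootstrap processes have the form (1).

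For a finite interval $I$ of integers, let $X_I=(X_i)_{i\in I}\in S_I$ have law $P_I$. If $I$ lies to the left of $J$, Lebesgue's decomposition provides a measurable $P_I\otimes P_J$-null set $N(I,J)$ outside which the law of $(X_I,X_J)$ is absolutely continuous with respect to $P_I\otimes P_J$. For a product measure we take $N(I,J)=\emptyset$. Put
$$\Sigma(I,J)=\{(X_I,X_J)\in N(I,J)\}.$$
The probability of this event is the mass of the singular part.

**Definition 2.** The *singularity coefficient* of the data is
$$\kappa=\lim_{l\to\infty}\lim_{m\to\infty}\lim_{a\to\infty}\lim_{b\to\infty}\mathbb P_1\big(\Sigma([l,m],[a,b])\big).$$

All four limits are monotone (Lemma 1). We have $\kappa=0$ in each of the following cases.

- The observations are independent.
- They are $\beta$-mixing, at any rate. Indeed, the singular mass is at most the total variation distance to $P_I\otimes P_J$.
- They are dominated: each $(X_1,\dots,X_n)$ has a density with respect to a product of $\sigma$-finite measures. Indeed, a joint density vanishes a.e. where one of its marginal densities does.

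The last case requires neither mixing nor stationarity.

### 1.3 A general Egorov theorem

**Theorem 1.** *There is a tail event $\Sigma$ with $\mathbb P_1(\Sigma)=\kappa$ such that every forgetful family of real maps $(H_{\mathbf n})$ satisfies*
$$\limsup_{\mathbf n\to\infty}H_{\mathbf n}^*=\Big(\limsup_{\mathbf n\to\infty}H_{\mathbf n}\Big)^*\quad\text{a.s. outside }\Sigma.\tag{2}$$
*In particular, if $\kappa=0$ and $H_{\mathbf n}\to0$ almost everywhere, then $|H_{\mathbf n}|^*\to0$ a.s.*

The converse uses the following axiom, which follows from the continuum hypothesis and also from Martin's axiom.

**(HC)** The interval $[0,1]$ is not a union of fewer than $\mathfrak c=2^{\aleph_0}$ Lebesgue null sets.

**Theorem 2.** *Assume (HC). There are consecutive finite intervals $I_1,I_2,\dots$ and indicators $H_n$, with $H_n$ depending only on $X_{I_n}$, such that*
$$H_n\to0\ \text{ almost everywhere},\qquad H_n^*\to\mathbf 1_\Sigma\ \text{ a.s.}$$

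These indicators are forgetful, so the two theorems answer the question of §1.1.

**Corollary 1.** *Under (HC), $\kappa$ is the maximum of $\mathbb P_1(|H_n|^*\not\to0)$ over the forgetful real sequences that tend to zero almost everywhere. All such sequences converge outer almost surely if and only if $\kappa=0$.*

**Remark.** Axiom (HC) is used nowhere else. It enters through Lemma 4, which is false in a model of Shelah and Fremlin [10]. We do not settle whether Theorem 2 itself needs an extra axiom. Proposition 1 below gives a counterexample that needs none.

We turn to the continuous mapping theorem. Let $D,E$ be metric spaces. Let $\mathcal Z$ be Borel with values in a separable Borel set $D_0\subset D$, and let $g:D_0\to E$ be continuous. Let $\mathcal Z_n$ map $\Omega_1\times\Omega_2$ to $D_n\subset D$, and let $g_n$ map $\Omega_1\times D_n$ to $E$. We make two assumptions.

**(HF)** The maps $\omega_1\mapsto\mathcal Z_n(\omega_1,\cdot)$ are forgetful for $d_{BL}$. For each bounded $B\subset D$, the restrictions of $g_n(\omega_1,\cdot)$ to $B\cap D_n$ are forgetful for the uniform distance associated with $d_E\wedge2$.

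**(Hg)₀** For each $z\in D_0$, outside a null set of $\omega_1$ that may depend on $z$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup_{y\in D_n,\ d_D(y,z)\le\delta}d_E\big(g_n(\omega_1,y),g(z)\big)=0 .$$

An empty supremum is zero.

**Theorem 3.** *Assume $\kappa=0$, (HF) and (Hg)₀. If $\mathcal Z_n$ converges weakly to $\mathcal Z$ almost everywhere, then it does so outer almost surely, and $g_n(\omega_1,\mathcal Z_n)$ converges weakly to $g(\mathcal Z)$ outer almost surely.*

Compared with [13, Theorem 1], the measurability assumption has disappeared, the input is only almost everywhere convergence, and the null set may vary with $z$. In exchange we assume (HF) and $\kappa=0$. Under (HC) the last condition cannot be weakened: take $\mathcal Z_n=0$, $g=0$ and $g_n(\omega_1,z)=H_n(\omega_1)$ from Theorem 2.

### 1.4 Application to Efron's bootstrap

Suppose that the $X_i$ take values in one space $S$ and have a common law $P$. Let $\mathcal F_1,\dots,\mathcal F_k$ be classes of real functions on $S$ whose envelopes $F_j=\sup_{f\in\mathcal F_j}|f|$ are finite at every point. Their covers $F_j^*$ could a priori be infinite. Put
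$$\hat{\mathbb G}_{n,j}=n^{-1/2}\sum_{i\le n}\big(W^{(j)}_{i,n}-1\big)\delta_{X_i}\in\ell^\infty(\mathcal F_j),$$
where $(W^{(j)}_{i,n})_{i\le n}$ is multinomial with $n$ trials and equal probabilities. The multisample model of [13] is the independent case in which $(S,P)$ is a product of $k$ factors and $\mathcal F_j$ acts on the $j$-th factor.

**Theorem 4.** *Assume $\kappa=0$. If $(\hat{\mathbb G}_{n_1,1},\dots,\hat{\mathbb G}_{n_k,k})$ converges weakly almost everywhere to a separable Borel limit as $\mathbf n\to\infty$, then it does so outer almost surely. If in addition the $X_i$ are independent, then $P(F_j^*)^2<\infty$ for each $j$.*

Thus $\beta$-mixing suffices, however slow. The situation is different for $\rho$-mixing, and hence for strong mixing. Recall that $\rho(n)$ is the supremum over $p$ of the maximal correlation between $\sigma(X_i,i\le p)$ and $\sigma(X_i,i\ge p+n)$. When $k=1$ we drop the index $j$.

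**Proposition 1.** *Let $(\varepsilon_n)$ be any positive sequence. There are a stationary sequence in $S=[0,1]^{\mathbb N}$ with $\rho(n)\le\varepsilon_n$, and a class $\mathcal F$ of indicators of finite sets, such that $\hat{\mathbb G}_n$ converges weakly to $0$ almost everywhere while $\Delta_n^*\ge1/3$ a.s. for all large $n$.*

## 2 Statistical application: consistency for measurable plug-in estimators

Let the $X_i$ be i.i.d., and let $\mathcal F$ be a pointwise bounded class of measurable functions. Write $P_n$ for the empirical measure, $\hat P_n$ for its bootstrap version, and $\mathbb G_n=\sqrt n(P_n-P)$.

Suppose we only know that the bootstrap process converges for almost every sample. The bootstrap delta method cannot be applied directly, since it starts from the Donsker property, and the converse theorems quoted in §1.1 have measurability hypotheses. Theorem 1 lets us recover enough of that property to handle measurable estimators.

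Let $\sigma(f,g)$ be the standard deviation of $f-g$ under $P$, and let $\mathbb D_0$ be the space of bounded, uniformly $\sigma$-continuous functions on $\mathcal F$.

**Theorem 5.** *Assume that $\hat{\mathbb G}_n$ converges weakly almost everywhere to a tight Borel element $\mathbb G$ of $\ell^\infty(\mathcal F)$. Then $\mathbb G$ is a $P$-Brownian bridge, and the following hold.*

*(i) There are Borel measurable maps $\tilde{\mathbb G}_n$ converging weakly to $\mathbb G$, and numbers $\eta_n\to0$, such that*
$$\mathbb P_1^*\big(\|\mathbb G_n-\tilde{\mathbb G}_n\|_{\mathcal F}\le\eta_n\big)\to1 .$$

*(ii) Let $\Phi$ be an $\mathbb R^p$-valued map on a subset of $\ell^\infty(\mathcal F)$ containing $P$ and all empirical measures. Suppose that $\Phi$ is Hadamard differentiable at $P$ tangentially to $\mathbb D_0$, with derivative $\Phi'$, and that each $\Phi(P_n)$ is measurable for the product $\sigma$-field. Then $\sqrt n(\Phi(P_n)-\Phi(P))$ converges weakly to $\Phi'(\mathbb G)$, and the conditional law of $\sqrt n(\Phi(\hat P_n)-\Phi(P_n))$ converges to the same limit in probability.*

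The Donsker property would amount to (i) with inner probability, and we do not claim it.

## 3 Proofs

### 3.1 Proof of Theorem 1

#### 3.1.1 Two preliminary lemmas

Define
$$\Sigma(I)=\bigcap_{a>\max I}\ \bigcup_{b\ge a}\Sigma(I,[a,b]),\qquad \Sigma_l=\bigcup_{m\ge l}\Sigma([l,m]),\qquad \Sigma=\limsup_l\Sigma_l .$$
The event $\Sigma_l$ belongs to $\sigma(X_i,i\ge l)$, so $\Sigma$ is a tail event.

**Lemma 1.** *If $I\subset I'$, $J\subset J'$ and $I'$ lies to the left of $J'$, then $\Sigma(I,J)\subset\Sigma(I',J')$ a.s. Consequently $\Sigma_l$ decreases a.s. to $\Sigma$, and $\mathbb P_1(\Sigma)=\kappa$.*

**Proof.** The preimage of $N(I,J)$ in $S_{I'}\times S_{J'}$ is $P_{I'}\otimes P_{J'}$-null. Its part outside $N(I',J')$ is therefore null for the joint law. This gives the inclusion. The unions and intersections above are then monotone up to null sets, and the other assertions follow. $\square$

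**Lemma 2.** *Let $Q$ be a probability on $T\times T'$, where either both factors are standard Borel or $Q$ is a product measure. If $K$ is measurable and $Q(K)>0$, the projection of $K$ on $T$ contains a measurable set of positive marginal measure.*

**Proof.** In the first case the projection is analytic, hence universally measurable. In the second, take the set of $t$ whose section $K_t$ has positive measure. $\square$

Say that $A$ is *thick in* a measurable set $B$ if it meets every measurable subset of $B$ of positive measure. By minimality of the cover, $\{h>c\}$ is thick in $\{h^*>c\}$. It follows that, for any function $h$ on $S_I$,
$$h(X_I)^*=h^*(X_I)\quad\text{a.s.}\tag{3}$$
Indeed, if $h(X_I)^*<c<h^*(X_I)$ had positive probability, Lemma 2 would give a subset of $\{h^*>c\}$ of positive measure on which $h<c$.

#### 3.1.2 Construction of a sample path

The next lemma is the main step. It finds one sample path that visits infinitely many nonmeasurable sets while staying inside a prescribed event.

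**Lemma 3.** *Let $I_n$ be finite intervals with $\min I_n\to\infty$, and let $A_n$ be thick in $B_n\subset S_{I_n}$ for $P_{I_n}$. Every event*
$$K\subset\{X_{I_n}\in B_n\text{ infinitely often}\}\setminus\Sigma$$
*of positive probability contains a point at which $X_{I_n}\in A_n$ infinitely often.*

**Proof.** *Step 1: removing the singular parts.* By Lemma 1, $\mathbb P_1(K\setminus\Sigma_l)>0$ for some $l$. By Lemma 2, the projection of $K\setminus\Sigma_l$ on $\prod_{i\ge l}S_i$ contains an event of positive probability. Neither $\Sigma_l$ nor the two "infinitely often" conditions involve the first $l-1$ coordinates. After deleting these coordinates and finitely many indices $n$, we may assume $K\cap\Sigma_1=\emptyset$.

For $x\in S_{[1,m]}$, let $Q_x$ be the conditional law of $(X_i)_{i>m}$ given $X_{[1,m]}=x$. In the product case we take the product of the remaining marginals. Otherwise we build $Q_x$ from fixed one-step conditional kernels by the Ionescu Tulcea theorem. In both cases, for every $x$, the $Q_{(x,y)}$ are conditional laws of $Q_x$ given its first coordinates $y$.

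For $J$ to the right of $[1,m]$, let $N_x(J)$ be the section of $N([1,m],J)$ at $x$. After removing a null set from $K$, every $\omega\in K$ and every initial string $x$ of $\omega$ satisfy:

(a) for each such $J$, the law of $X_J$ under $Q_x$, restricted to the complement of $N_x(J)$, is absolutely continuous with respect to $P_J$;

(b) $X_{I_n}(\omega)\notin N_x(I_n)$ for all large $n$.

Both are trivial in the product case. In the standard Borel case, let $\varphi$ be the density of the absolutely continuous part of the law of $(X_{[1,m]},X_J)$. For almost every $x$, the restricted law in (a) agrees with $\varphi(x,\cdot)P_J$ on a countable generating algebra, and hence equals it. Property (b) follows from Lemma 1 and $K\cap\Sigma_1=\emptyset$.

*Step 2: a complete space.* Give each $S_i$ the discrete topology and $\Omega_1$ the product topology, which is completely metrizable. By Carathéodory's construction, the complement of $K$ is covered by countably many measurable cylinders of total probability less than one. Cylinders are open. Shrinking $K$, we may therefore assume that it is closed, and still measurable with positive probability.

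Put $p(x)=Q_x(K_x)$, where $K_x$ is the section of $K$ at $x$, and let
$$K^\circ=\{\omega:\ p(X_{[1,m]}(\omega))>0\text{ for all }m\ge1\}.$$
This set is measurable and closed. Each initial string of a point of $K^\circ$ extends to a point of $K$, so $K^\circ\subset K$.

If $x$ has length $m$ and $m'>m$, conditioning on the coordinates up to $m'$ gives
$$Q_x\big(K_x\cap\{p(x,X_{[m+1,m']})=0\}\big)=0 .$$
The same argument applies to $\mathbb P_1$. Hence $\mathbb P_1(K^\circ)=\mathbb P_1(K)>0$, and
$$Q_x(K^\circ_x)=p(x)>0\quad\text{for every initial string }x\text{ of a point of }K^\circ.\tag{4}$$

*Step 3: Baire's theorem.* The set $O_r=\bigcup_{n\ge r}\{X_{I_n}\in A_n\}$ is open, whether or not it is measurable. We show that $O_r\cap K^\circ$ is dense in $K^\circ$.

Let $x$ be an initial string, of length $m$, of a point of $K^\circ$. By (b), every point of $K^\circ_x$ satisfies $X_{I_n}\in B_n\setminus N_x(I_n)$ for infinitely many $n$. By (4), there is $n\ge r$ with $\min I_n>m$ such that
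$$K'=K^\circ_x\cap\{X_{I_n}\in B_n\setminus N_x(I_n)\}$$
has positive $Q_x$-measure. Lemma 2 gives a measurable $T\subset X_{I_n}(K')$ with $Q_x(X_{I_n}\in T)>0$. Since $T\subset B_n\setminus N_x(I_n)$, property (a) yields $P_{I_n}(T)>0$. Thus $T$ meets $A_n$, and $x$ extends to a point of $K^\circ\cap O_r$.

By Baire's theorem, $K^\circ\cap\bigcap_rO_r$ is nonempty. $\square$

#### 3.1.3 Proof of (2)

The right side of (2) is at most the left side, which is a measurable majorant of $\limsup H_{\mathbf n}$. For the other inequality, compose with $\arctan$ to make the maps uniformly bounded.

We first reduce to sequences. For each $r$, choose a nonempty finite set $T_r\subset\{\mathbf n:\min_jn_j\ge r\}$ such that
$$\mathbb P_1\Big(\sup_{\min_j n_j\ge r}H_{\mathbf n}^*>\max_{\mathbf n\in T_r}H_{\mathbf n}^*+2^{-r}\Big)\le2^{-r}.$$
Listing $T_1,T_2,\dots$ in turn gives a forgetful sequence. By the Borel–Cantelli lemma the left side of (2) is unchanged, and the right side can only decrease.

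For a sequence, choose $n_1<n_2<\cdots$ with
$$\mathbb P_1\Big(\sup_{n\ge n_m}|H_n-H_{n,m}|^*>2^{-m}\Big)\le2^{-m}.$$
For $n_m\le n<n_{m+1}$, write $H_{n,m}=h_n(X_{I_n})$ with $\min I_n>m$. Then $|H_n-h_n(X_{I_n})|^*\to0$ a.s. Replacing $H_n$ by $h_n(X_{I_n})$ therefore changes neither side of (2).

Suppose that (2) fails. By (3), for some rational $c$ the event
$$K=\big\{(\limsup H_n)^*<c<\limsup h_n^*(X_{I_n})\big\}\setminus\Sigma$$
has positive probability. Apply Lemma 3 with $A_n=\{h_n>c\}$ and $B_n=\{h_n^*>c\}$. It gives a point of $K$ at which $\limsup H_n\ge c$. This is impossible, since a cover is a majorant. $\square$

### 3.2 Proof of Theorem 2

For a product measure $\Sigma$ is empty and $H_n=0$ will do. We assume that the $S_i$ are standard Borel. The following lemma is a transfinite construction in the classical manner of Sierpiński.

**Lemma 4.** *Assume (HC). Let $(T_n,\nu_n)$ be standard Borel probability spaces, and let $N_{l,n}\subset T_l\times T_n$ be Borel $\nu_l\otimes\nu_n$-null sets for $l<n$. There are sets $A_n\subset T_n$ of outer measure one such that $A_l\times A_n$ misses $N_{l,n}$ for all $l<n$.*

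**Proof.** Under (HC), a Borel set $C$ with $\nu_n(C)>0$ is not covered by fewer than $\mathfrak c$ null sets, because $\nu_n(\cdot\mid C)$ is a Borel image of Lebesgue measure.

Call $y\in T_n$ *good* if the sections at $y$ of all the $N_{l,n}$ ($l<n$) and $N_{n,l}$ ($l>n$) are null. By Fubini's theorem, almost every point is good.

List as $(n_\alpha,C_\alpha)_{\alpha<\mathfrak c}$, with repetitions allowed, all pairs formed by an integer $n$ and a Borel subset of $T_n$ of positive measure. At stage $\alpha$, choose a good point $y_\alpha\in C_\alpha$ outside the sections determined by the points $y_\beta$ with $\beta<\alpha$ and $n_\beta\ne n_\alpha$. This excludes fewer than $\mathfrak c$ null sets, so it is possible. Put $A_n=\{y_\alpha:n_\alpha=n\}$. $\square$

We choose $I_n=[a_n,b_n]$ recursively, with $a_1=1$ and $a_n=b_{n-1}+1$. If $b_n$ is large enough, then
$$\mathbb P_1\big(\Sigma\setminus\Sigma(I_n)\big)\le2^{-n},\tag{5}$$
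$$\mathbb P_1\big(\Sigma(I_l)\setminus\Sigma(I_l,I_n)\big)\le2^{-n}\quad\text{for all }l<n,\tag{6}$$
$$\mathbb P_1\big(\Sigma\,\triangle\,\{X_{I_n}\in B_n\}\big)\le2^{-n}\quad\text{for some Borel set }B_n.\tag{7}$$
Indeed, (5) follows from Lemma 1 and $\Sigma\subset\Sigma_{a_n}$ a.s. Likewise, (6) follows from Lemma 1 and $\Sigma(I_l)\subset\bigcup_b\Sigma(I_l,[a_n,b])$. Finally, (7) holds because $\Sigma$ is a tail event.

Apply Lemma 4 to the sets $N(I_l,I_n)$, and let $H_n=\mathbf 1\{X_{I_n}\in A_n\cap B_n\}$. By (3), $H_n^*=\mathbf 1\{X_{I_n}\in B_n\}$ a.s., and this tends to $\mathbf 1_\Sigma$ a.s. by (7). In particular, $H_n\to0$ almost everywhere outside $\Sigma$.

By (5), (6) and the Borel–Cantelli lemma, almost every $\omega\in\Sigma$ has the following property: there is $l_0$ such that, for each $l\ge l_0$, we have $\omega\in\Sigma(I_l,I_n)$ for all large $n$. If $H_l(\omega)=1$ for some $l\ge l_0$, then $X_{I_l}(\omega)\in A_l$, which forces $X_{I_n}(\omega)\notin A_n$ for all large $n$. Hence $H_n(\omega)\to0$ in either case. $\square$

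### 3.3 Proof of Theorem 3

By (HF) the sequence $\Delta_n$ is forgetful, so Theorem 1 gives $\Delta_n^*\to0$ a.s.

Let $\mu$ be the law of $\mathcal Z$, and let $C\subset D$ be a Borel set with $\mu(\partial C)=0$. Let $p_{n,C}(\omega_1)$ be the inner $\mathbb P_2$-probability of $\{\mathcal Z_n(\omega_1,\cdot)\in C\}$. For $\eta>0$ there are bounded Lipschitz functions $u\le\mathbf 1_C\le v$ with $\int(v-u)\,d\mu<\eta$. Testing against $v$ and $-u$ gives $|p_{n,C}-\mu(C)|\le\eta+c_\eta\Delta_n$ for some constant $c_\eta$. Therefore
$$|p_{n,C}-\mu(C)|^*\to0\quad\text{a.s.}\tag{8}$$

For each $j$, cover $D_0$ by countably many balls of diameter at most $1/j$ with $\mu$-null boundaries. Successive differences give disjoint cells $C_{j,1},C_{j,2},\dots$ with the same two properties. Let $C_j(z)$ be the cell containing $z\in D_0$, and put
$$R_{n,C}(\omega_1)=\sup\big\{d_E(g_n(\omega_1,y),g(z'))\wedge2:\ y\in D_n\cap C,\ z'\in D_0\cap C\big\}.$$

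Fix $z\in D_0$. The family $R_{n,C_j(z)}$, indexed by $(n,j)\in\mathbb N^2$, is forgetful by (HF). It tends to zero almost everywhere by (Hg)₀ and the continuity of $g$. Theorem 1 with two indices gives
$$r_j(\cdot,z):=\limsup_nR^*_{n,C_j(z)}\longrightarrow0\quad\text{a.s. as }j\to\infty .$$
Each $r_j$ is bounded, and it is jointly measurable because there are only countably many cells. Hence
$$\mathbb E\int r_j(\cdot,z)\,d\mu(z)\to0.\tag{9}$$

Now fix $j$, $M$, $\omega_1$ and a test function $L$ on $E$. In the sums below, $C$ ranges over those of $C_{j,1},\dots,C_{j,M}$ that have positive $\mu$-measure. Let $\ell_C$ be the $\mu$-average of $L\circ g$ over $C\cap D_0$. There are disjoint events in $\Omega_2$, of probabilities $p_{n,C}$, on which $L(g_n(\omega_1,\mathcal Z_n))$ is within $R_{n,C}$ of $\ell_C$. Thus
$$\Big|\mathbb E^*_{\Omega_2}L(g_n(\omega_1,\mathcal Z_n))-\sum p_{n,C}\ell_C\Big|\le\sum p_{n,C}R_{n,C}+1-\sum p_{n,C}.$$
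Also $|\mathbb EL(g(\mathcal Z))-\sum\mu(C)\ell_C|\le1-\sum\mu(C)$. The distance $\Delta_n'=d_{BL}(g_n(\omega_1,\mathcal Z_n),g(\mathcal Z))$ therefore satisfies
$$\Delta'_n\le\sum\mu(C)R_{n,C}+2\Big(1-\sum\mu(C)\Big)+4\sum|p_{n,C}-\mu(C)|.$$

Take covers, let $n\to\infty$ using (8), and then let $M\to\infty$. We obtain $\limsup_n(\Delta'_n)^*\le\int r_j(\cdot,z)\,d\mu(z)$ a.s. for every $j$. By (9), the left side vanishes a.s. $\square$

### 3.4 Proof of Theorem 4

We first control the envelopes. Fix $j$ and drop it from the notation. At a sample where weak convergence holds, there is $M$ such that $\mathbb P_2(\|\hat{\mathbb G}_n\|>M)<1/20$ for all large $n$.

The event $\{W_{1,n}=1,\ W_{n,n}=0\}$ has probability $(1-2/n)^{n-1}\to e^{-2}>1/10$. Exchanging the first and last weights preserves their law. For large $n$, this event thus contains a weight vector for which $\|\hat{\mathbb G}_n\|\le M$ both before and after the exchange. The two processes differ by $(\delta_{X_1}-\delta_{X_n})/\sqrt n$, so
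$$F(X_n)\le F(X_1)+2M\sqrt n .$$

For any deterministic $c_n\to\infty$, the forgetful sequence $F(X_n)/(c_n\sqrt n)$ therefore tends to zero almost everywhere. By Theorem 1 and (3),
$$F^*(X_n)/(c_n\sqrt n)\to0\quad\text{a.s.}\tag{10}$$
Since every $X_n$ has law $P$, it follows that $F^*<\infty$ $P$-a.s.

We have $\mathbb E|W_{i,n}-1|\le1$. Deleting the terms with $i\le m$ from all $k$ processes thus costs at most
$$\sum_{j\le k}n_j^{-1/2}\sum_{i\le m}F_j^*(X_i)$$
in $d_{BL}$. This tends to zero a.s., so $(\Delta_{\mathbf n})$ is forgetful, and Theorem 1 gives the first assertion.

If $P(F^*)^2=\infty$, then $\sum_nP(F^*>c\sqrt n)=\infty$ for every constant $c$. The series still diverges when $c$ is replaced by some sequence $c_n\to\infty$. For independent observations, this contradicts (10) by the second Borel–Cantelli lemma. $\square$

### 3.5 Proof of Proposition 1

Choose nondecreasing positive integers $M_r\ge\varepsilon_r^{-2}$. For integers $s<t$, let $U_{s,t}$ be uniform on $[0,1]^{M_{t-s}}$, and let $V_{s,t}$ be one of its entries, chosen uniformly at random. Make all these choices independently. Let $X_t\in[0,1]^{\mathbb N}$ list, in a fixed order, the entries of the vectors $U_{t,t+r}$ and the numbers $V_{t-r,t}$, for $r\ge1$.

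Let $\mathbb P_1$ be the law of $(X_t)_{t\ge1}$. It is stationary. Almost surely the $X_t$ are distinct and any two of them share an entry.

For a centred square integrable function $\varphi$, the variable $\mathbb E(\varphi(V_{s,t})\mid U_{s,t})$ is an average of $M_{t-s}$ independent copies of $\varphi(V_{s,t})$. The maximal correlation of $U_{s,t}$ and $V_{s,t}$ is therefore $M_{t-s}^{-1/2}$.

The Csáki–Fischer theorem [3, Theorem 5.1] states that, for independent pairs of $\sigma$-fields $(\mathcal A_i,\mathcal B_i)$, the maximal correlation of $\bigvee\mathcal A_i$ and $\bigvee\mathcal B_i$ is the supremum of those of the pairs. A pair $(s,t)$ contributes to both $\sigma(X_i,i\le p)$ and $\sigma(X_i,i\ge p+n)$ only if $s\le p$ and $t\ge p+n$. It then contributes $U_{s,t}$ to the first and $V_{s,t}$ to the second. Hence $\rho(n)\le M_n^{-1/2}\le\varepsilon_n$.

With the partition $(\Lambda_r)$ of §1.1, put $A_r=\Lambda_r^{\mathbb N}$ and
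$$\mathcal F=\{\mathbf 1_C:\ C\subset A_r,\ |C|\le r,\ r\ge1\}.$$
Two points that share an entry cannot lie in different sets $A_r$. For almost every sample there is thus an $r$ such that the sample meets no $A_{r'}$ with $r'\ne r$. Then
$$\|\hat{\mathbb G}_n\|\le r\,n^{-1/2}\max_i|W_{i,n}-1|.$$
The right side tends to zero in $\mathbb P_2$-probability, because the weights have bounded fourth moments.

On the other hand, a countable product of sets of outer measure one has outer measure one [5, 254L]. With outer probability one, all entries of all the $U_{s,t}$ therefore lie in $\Lambda_n$. So the set of samples for which $X_1,\dots,X_n$ are distinct points of $A_n$ has outer $\mathbb P_1$-probability one.

On this set, the choice $C=\{X_i:i\le n,\ W_{i,n}=0\}$ gives
$$\|\hat{\mathbb G}_n\|\ge n^{-1/2}\,\#\{i\le n:W_{i,n}=0\}.$$
The right side does not depend on the sample and tends to infinity in probability. The test function $L(z)=(\|z\|\wedge1)/2$ then yields $\Delta_n^*\ge1/3$ a.s. for large $n$. $\square$

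### 3.6 Proof of Theorem 5

By Theorem 4, $P(F^*)^2<\infty$. The almost sure bootstrap central limit theorem in finite dimension [1] identifies $\mathbb G$ as a $P$-Brownian bridge. As $\mathbb G$ is tight and Gaussian, $(\mathcal F,\sigma)$ is totally bounded and $\mathbb G\in\mathbb D_0$ a.s. [12, Example 1.5.10]. Moreover, $\mathbb E\|\mathbb G\|<\infty$. Put
$$\|z\|_\delta=\sup_{\sigma(f,g)<\delta}|z(f)-z(g)|,\qquad\gamma(\delta)=\mathbb E\|\mathbb G\|_\delta ,$$
so that $\gamma(\delta)\to0$ as $\delta\to0$.

Fix $\delta$, and regard $T_n=\mathbb E_{\Omega_2}\|\hat{\mathbb G}_n\|_\delta$ as a function on $S^n$. Choose its cover so that $T_n^*(x)\le2n^{-1/2}\sum_iF^*(x_i)$ everywhere. The symmetrization and Jensen arguments below are standard. We apply them to finitely supported laws, for which Fubini's theorem is available.

*Step 1: $\mathbb ET_n^*\to\gamma(\delta)$.* We use the Efron–Stein inequality [2, Theorem 3.1]: a function $\xi$ of independent variables satisfies $\operatorname{Var}\xi\le\sum_i\mathbb E(\xi-\xi_i)^2$ whenever $\xi_i$ does not depend on the $i$-th variable. We also use the fact that convergence in law with bounded variances implies convergence of the means.

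For a fixed sample, deleting one resampled point at a time gives $\operatorname{Var}_{\Omega_2}\|\hat{\mathbb G}_n\|_\delta\le4P_n(F^*)^2$, which is a.s. bounded in $n$. Hence $T_n\to\gamma(\delta)$ almost everywhere.

Deleting the $i$-th summand of $\hat{\mathbb G}_n$ changes $T_n$ by at most $2F^*(x_i)/\sqrt n$. So $(T_n)$ is forgetful, and Theorem 1 gives $T_n^*\to\gamma(\delta)$ a.s. The same bound passes to the covers. By the argument for (3), the cover of the modified function can be chosen not to depend on $x_i$. Therefore $\operatorname{Var}T_n^*\le4P(F^*)^2$, and the claim follows.

*Step 2: $\mathbb E^*\|P_n-P\|_{\mathcal F}\to0$.* For i.i.d. centred variables $\xi_i$ and independent random signs $\epsilon_i$,
$$\mathbb E\Big|\sum_{i\le n}\xi_i\Big|\ge\tfrac12\,\mathbb E|\xi_1|\ \mathbb E\Big|\sum_{i\le n}\epsilon_i\Big|\ge\tfrac14\sqrt n\,\mathbb E|\xi_1|.$$
Applied to the resample, this gives $P_n|h-P_nh|\le4T_n$ for every $h=f-g$ with $\sigma(f,g)<\delta$. If $P_n'$ is the empirical measure of $X_{n+1},\dots,X_{2n}$, then
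$$|P_nh-P_n'h|\le2P_{2n}|h-P_{2n}h|\le8T_{2n}^* .$$
Integrate over the last $n$ observations and take the supremum over $h$. This yields $\mathbb E^*\|P_n-P\|_\delta\le8\,\mathbb ET_{2n}^*$. With the law of large numbers on a finite $\delta$-net, we get $\limsup_n\mathbb E^*\|P_n-P\|_{\mathcal F}\le8\gamma(\delta)$. Now let $\delta\to0$.

*Step 3: proof of (i).* Let $n\ge2$, and let $Y_1,\dots,Y_n$ be i.i.d. with a finitely supported law $Q$, independent of the weights. The numbers $W_{i,n}-1$ sum to zero. Jensen's inequality, first in the $Y_i$ with $W_{i,n}\neq0$ and then in the weights, gives
$$\sqrt n\,\mathbb ET_n(Y)\ge\mathbb E\Big\|\sum_{i:\,W_{i,n}=0}(\delta_{Y_i}-Q)\Big\|_\delta\ge\frac14\,\mathbb E\Big\|\sum_{i\le n}(\delta_{Y_i}-Q)\Big\|_\delta ,$$
since $\mathbb P_2(W_{i,n}=0)\ge1/4$.

Let $V$ be a measurable function on $S^n$ with $0\le V\le\|\mathbb G_n\|_\delta$. Taking $Q=P_N$, we obtain, everywhere on $\Omega_1$,
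$$N^{-n}\sum_{\mathbf i}V(X_{\mathbf i})\le4N^{-n}\sum_{\mathbf i}T_n^*(X_{\mathbf i})+2\sqrt n\,\|P_N-P\|_{\mathcal F}^* ,$$
where $\mathbf i$ ranges over $\{1,\dots,N\}^n$ and $X_{\mathbf i}=(X_{i_1},\dots,X_{i_n})$.

Take expectations and let $N\to\infty$ with $n$ fixed. Tuples with a repeated index form a vanishing proportion, and each has $\mathbb ET_n^*(X_{\mathbf i})\le2\sqrt n\,PF^*$. Step 2 then gives $\mathbb EV\le4\,\mathbb ET_n^*$. Choose for $V$ the product of $\eta$ and the indicator of any measurable subset of $\{\|\mathbb G_n\|_\delta>\eta\}$. With (3), we find
$$\mathbb P_1^*\big(\|\mathbb G_n\|_\delta\le\eta\big)\ge1-4\,\mathbb ET_n^*/\eta.\tag{11}$$

Let $\pi_\delta:\mathcal F\to\mathcal F$ have finite range and satisfy $\sigma(f,\pi_\delta f)<\delta$. The map $\mathbb G_n\circ\pi_\delta$ is Borel and converges weakly to $\mathbb G\circ\pi_\delta$, which tends to $\mathbb G$ as $\delta\to0$. If $\delta_n\to0$ slowly enough, then $\tilde{\mathbb G}_n=\mathbb G_n\circ\pi_{\delta_n}$ converges weakly to $\mathbb G$, and $\mathbb ET_n^*$, computed with $\delta=\delta_n$, tends to zero. Since $\|\mathbb G_n-\tilde{\mathbb G}_n\|_{\mathcal F}\le\|\mathbb G_n\|_{\delta_n}$, inequality (11) gives (i) when $\eta_n\to0$ slowly enough.

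*Step 4: proof of (ii).* Let $B_n$ be the set appearing in (i), and put $\psi_n(z)=\sqrt n\,(\Phi(P+z/\sqrt n)-\Phi(P))$. Then $\psi_n(z_n)\to\Phi'(z)$ whenever $z_n\to z\in\mathbb D_0$ with $z_n$ in the domain of $\psi_n$.

Equip $B_n$ with its trace $\sigma$-field and the normalized outer measure. On these probability spaces, the law of any measurable map differs from its original law by at most $1-\mathbb P_1^*(B_n)$ in total variation. The restrictions of $\tilde{\mathbb G}_n$, and hence those of $\mathbb G_n$, thus converge weakly to $\mathbb G$. By the extended continuous mapping theorem [12, Theorem 1.11.1], the restrictions of $\psi_n(\mathbb G_n)$ converge weakly to $\Phi'(\mathbb G)$. Since $\psi_n(\mathbb G_n)$ is measurable, the same holds without restriction.

Let $\Gamma_n(\omega_1)$ be the $d_{BL}$ distance between the bootstrap statistic and $\Phi'(\mathbb G)$. It is measurable, because countably many test functions suffice on $\mathbb R^p$ and each bootstrap expectation is a finite sum of measurable functions. Suppose that $\mathbb P_1(\Gamma_n>\varepsilon)>3\varepsilon$ along a subsequence.

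By Theorem 4 and Egorov's theorem, $\Delta_n\to0$ uniformly on an event of probability at least $1-\varepsilon$. There are also a compact set $K\subset\mathbb D_0$ and numbers $\tau_n\to0$ such that, for large $n$, $\tilde{\mathbb G}_n$ is within $\tau_n$ of $K$ with probability at least $1-\varepsilon$. The intersection of these two events with $\{\Gamma_n>\varepsilon\}$ has probability greater than $\varepsilon$. For large $n$ in the subsequence, it therefore contains a point $\omega^n\in B_n$.

Along a further subsequence, $z_n=\mathbb G_n(\omega^n)$ converges to some $z\in K$, and $\hat{\mathbb G}_n(\omega^n,\cdot)$ converges weakly to $\mathbb G$. The bootstrap statistic at $\omega^n$ equals
$$\psi_n\big(z_n+\hat{\mathbb G}_n(\omega^n,\cdot)\big)-\psi_n(z_n),$$
which converges weakly to $\Phi'(z+\mathbb G)-\Phi'(z)=\Phi'(\mathbb G)$. This contradicts $\Gamma_n(\omega^n)>\varepsilon$. $\square$
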